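# Exactly unbiased estimation for the Vasicek model driven by a general Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the continuous Gaussian noises for which the mean reversion speed $k$ of the Vasicek model has an unbiased estimator with moments of all orders. The covariance is known, and one path is observed on a fixed interval. Such an estimator exists if and only if the covariance lies outside an explicit four-parameter family, which contains Brownian motion. (When the noise lets a linear trend be detected with certainty, we exclude a zero intercept and impose a growth condition on the moments.) Under further regularity, satisfied by fractional, sub-fractional and bifractional Brownian motion of index in $(1/2,1)$, we give an unbiased estimator that attains the Cramér–Rao bound asymptotically for $k>0$.

## 1 Introduction

Consider the model of Vasicek (1977),
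$$dX_t=k(\mu-X_t)\,dt+dG_t,\qquad t\in[0,T],\quad X_0=0, \tag{1.1}$$
where $G$ is a continuous centered Gaussian process with $G_0=0$ and known covariance $R$. One path of $X$ is observed. We write the drift as $\alpha-kX_t$, allow every real $k$, and denote the law of $X$ by $P_\theta$, where $\theta=(k,\alpha)$.

The usual estimators of $k$ are biased, and for interest rate data the bias seriously distorts option prices (Phillips and Yu 2005). The problem goes back to Hurwicz (1950). Tang and Chen (2009) and Yu (2012) expand the bias. In discrete time, Andrews (1993) obtains median-unbiased estimators, and Müller and Wang (2019) compute nearly unbiased ones. Novikov (1972) removes the bias by making the observation time random.

For fractional noise, likelihood methods are due to Kleptsyna and Le Breton (2002), Lohvinenko and Ralchenko (2019) and Tanaka et al. (2020). Hu and Nualart (2010) introduced least squares and moment estimators. Chen and Zhou (2021) for $\mu=0$, and Pei (2020) for unknown $\mu$, studied these estimators under the following condition.

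**Assumption 1.1.** For some $\beta\in(1/2,1)$ and $C_\beta>0$,
$$R(t,s)=\int_0^t\!\!\int_0^s\big(C_\beta|u-v|^{2\beta-2}+\Psi(u,v)\big)\,dv\,du,\qquad |\Psi(u,v)|\le C'_\beta(uv)^{\beta-1}.$$

Berry–Esseen bounds followed in Chen and Cheng (2022) and, for fractional noise, in Douissi (2026). The normal limits for $k$ in Pei (2020) require $\beta<3/4$. The least squares estimator there uses a Skorohod integral to center the numerator of its error, but evaluating this integral from the data requires the unknown $k$.

We ask for which noises a function of the data alone can have mean exactly $k$. Call $G$ *nondegenerate* if the laws of $(G_t+t)_{t\le T}$ and $(G_t)_{t\le T}$ are equivalent. Put $\Theta=\mathbb R^2$ in that case and $\Theta=\{\alpha\ne0\}$ otherwise. The example $G=0$ shows that some such restriction is needed.

An *unbiased estimator with all moments* is a universally measurable function $F$ of the path such that
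$$E_\theta F=k,\qquad E_\theta|F|^r<\infty\qquad(\theta\in\Theta,\ r\ge1).$$
For degenerate $G$ we also require $\alpha\mapsto E_{k,\alpha}|F|^r$ to be integrable against the standard normal density.

**Theorem 1.2.** *Let $T>0$ and let $G$ be any continuous centered Gaussian process with $G_0=0$. An unbiased estimator of $k$ with all moments exists if and only if $R$ is not, on $[0,T]^2$, of the form*
$$R(t,s)=b\,ts+\int_0^{t\wedge s}e^{-\gamma r}\big(a+c(t-r)(s-r)\big)\,dr \tag{1.2}$$
*with $a>0$ and $b,c,\gamma\in\mathbb R$. For these covariances there is no such estimator even if $k$ is restricted to an open interval.*

We call these covariances *exceptional*. The theorem does not assume that a likelihood exists.

**Corollary 1.3.** *Such an estimator exists for every $T>0$ under Assumption 1.1. For self-similar noise it exists unless $R=a(t\wedge s)$ with $a>0$. For noise with stationary increments it exists unless $R=a(t\wedge s)+b\,ts$ on $[0,T]^2$ with $a>0$.*

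The obstruction is easy to see for Brownian noise. Its likelihood satisfies $\partial_kL+\frac12\partial_\alpha^2L=0$ at $\theta=0$. The mean of an estimator inherits this relation, and the function $k$ violates it. A related degeneracy is known for unit root tests with a trend (Moon et al. 2007).

To obtain efficiency we strengthen Assumption 1.1. Let $R_\beta$ be the covariance of fractional Brownian motion.

**Assumption 1.4.** Assumption 1.1 holds, together with the following.

(a) $cR_\beta\le R\le CR_\beta$ in the positive semidefinite order, for some $c,C>0$.

(b) For some $\nu>0$ and all $0\le i,j\le2$, the derivative $\partial_t^i\partial_s^j\Psi$ is continuous on $(0,\infty)^2$ and
$$|\partial_t^i\partial_s^j\Psi(t,s)|\le Ct^{\beta-1-i}s^{\beta-1-j}\Big(\frac{t\wedge s}{t\vee s}\Big)^{\nu}.$$

(c) Either $\Psi=0$, or the kernel $(\partial_t+\partial_s)\Psi$ has infinite rank on some square $(0,T_0]^2$. When $\Psi=0$, $T_0>0$ is arbitrary.

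**Theorem 1.5.** *Under Assumption 1.4 and for $T\ge T_0$, the statistic $\widehat k_T$ in (4.2) has all moments and is unbiased at every $\theta\in\mathbb R^2$. If $k>0$, then as $T\to\infty$,*
$$\sqrt T(\widehat k_T-k)\xrightarrow{law}N(0,2k),\qquad T\operatorname{Var}_\theta\widehat k_T\to2k.$$
*Every family $F_T$ of unbiased estimators satisfies $\liminf T\operatorname{Var}_\theta F_T\ge2k$.*

This covers fractional, sub-fractional and bifractional Brownian motion for all $\beta\in(1/2,1)$ and all $T>0$ (Sect. 4.3).

Integration by parts is a classical source of unbiased estimators of natural parameters in full exponential families (Hudson 1978). For statistical uses of its Malliavin form, see Privault and Réveillac (2008) and Corcuera and Kohatsu-Higa (2011). In our problem the family is curved, its sufficient statistics may be functionally dependent, and it need not be dominated.

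Section 2 collects the tools. Theorem 1.2 is proved in Sect. 3 and Theorem 1.5 in Sect. 4.

## 2 Preliminary

Let $\mathcal W$ be the space of continuous functions on $[0,T]$ that vanish at $0$. Put
$$\iota(t)=t,\quad Vx(t)=\int_0^tx(s)\,ds,\quad S_k=I+kV,\quad V_k=VS_k^{-1},\quad m_k=S_k^{-1}\iota .$$
Then $X=S_k^{-1}(G+\alpha\iota)$. The operator $V_k$ is convolution with $e^{-kt}$ and has no eigenvalue, real or complex.

Let $\bar G=G$ if $G$ is nondegenerate. Otherwise let $\bar G=G+\zeta\iota$, where $\zeta$ is an independent standard normal variable. Bars refer to the model driven by $\bar G$, and $\bar E=\bar E_0$. Let $(\mathfrak H,\langle\cdot,\cdot\rangle,|\cdot|)$ be the Cameron–Martin space of $\bar G$. It contains $\iota$. For $\xi\in\mathcal W^*$ put
$$\|\xi\|^2=E\,\xi(\bar G)^2=\sup_{|h|\le1}\xi(h)^2 .$$
The kernel of an operator $M$ on $\mathfrak H$ is $\langle M\bar R(s,\cdot),\bar R(t,\cdot)\rangle$. Its operator, Hilbert–Schmidt and trace norms are $\|M\|$, $\|M\|_2$ and $\|M\|_1$. Constants $c,C$ in estimates may change from line to line.

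All $L^r$ norms are equivalent on Gaussian polynomials of bounded degree. The density between two equivalent Gaussian measures lies in some $L^{1+\varepsilon}$, so the property of having all moments passes from one to the other (Bogachev 1998). A nonzero nonnegative Gaussian polynomial $Q$ of degree at most two satisfies (Carbery and Wright 2001)
$$P(Q\le\varepsilon EQ)\le C\sqrt\varepsilon. \tag{2.1}$$
For polynomials $p$ of degree at most $d$ and for $\theta\in\Theta$,
$$E\,p(G+\alpha\iota)^2\le C_{d,\alpha}E\,p(\bar G)^2,\qquad E\,\xi(G+\alpha\iota)^2\ge c_\alpha\|\xi\|^2. \tag{2.2}$$
The second bound is immediate. The first follows from the Cameron–Martin theorem if $\bar G=G$, and otherwise from the equivalence of norms on polynomials in $\zeta$ of degree at most $d$.

We call the noise *regular* if $V$ restricts to a Hilbert–Schmidt operator on $\mathfrak H$, and *singular* otherwise. In the regular case each $V_k$ has spectrum $\{0\}$ on $\mathfrak H$. With $S=S_{\gamma/2}$ and $U=V_{\gamma/2}$ we then have
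$$S^*(U+U^*)S=V+V^*+\gamma V^*V,\qquad S(U+U^*)S^*=V+V^*+\gamma VV^*. \tag{2.3}$$

**Lemma 2.1.** *Let $\mathcal P=\operatorname{span}(\iota,V\iota)$. Suppose that, for some real $\gamma$,*
$$(V\otimes I+I\otimes V+\gamma V\otimes V)\bar R\in\mathcal P\otimes\mathcal P. \tag{2.4}$$
*Then $R$ is exceptional, or $\mathfrak H=\mathbb R\iota$, or the noise is regular with $V^*\iota=0$. Condition (2.4) is unchanged if $\bar R$ is replaced by $R$.*

*Proof.* The last claim holds because $\iota\otimes\iota$ satisfies (2.4). Applying $\partial_t\partial_s$ to (2.4) and using symmetry gives, in the sense of distributions,
$$(\partial_t+\partial_s+\gamma)\bar R=a+b(t+s)+(c+b\gamma)ts \tag{2.5}$$
for some real $a,b,c$. Since $\bar R$ vanishes on the axes, integration along diagonals shows that it is given by (1.2). We have $a\ge0$ because $\bar R(t,t)=at+O(t^2)$. If $a>0$, then $R$ is exceptional.

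Let $a=0$. Then $b\ge0$, by letting $t\to0$, and $c\ge0$, by testing on functionals that annihilate $\iota$. If $c=0$, then $\mathfrak H=\mathbb R\iota$. If $c>0$, let $\mathfrak H_0$ be the Cameron–Martin space of $\int_0^\cdot e^{-\gamma r/2}dW_r$, with $W$ a Brownian motion. Since $\iota\notin V\mathfrak H_0$, the space $\mathfrak H$ is the orthogonal sum $\mathbb R\iota\oplus V\mathfrak H_0$. The operator $V$ maps it into the second summand, and is Hilbert–Schmidt because it is so on $\mathfrak H_0$. ∎

Let $\nabla$ be the Malliavin derivative and $\delta$ the Skorohod integral. Let $N=(N_1,\dots,N_d)$ have polynomial components, and put $\Gamma_{ij}=\langle\nabla N_i,\nabla N_j\rangle$. If $1/\det\Gamma$ has all moments, then $N$ has a smooth density, and
$$E[u\,\partial_i\Phi(N)]=E\Big[\Phi(N)\,\delta\Big(u\sum_j(\Gamma^{-1})_{ij}\nabla N_j\Big)\Big] \tag{2.6}$$
for smooth functionals $u$ and test functions $\Phi$ (Nualart 2006, Sect. 2.1).

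**Lemma 2.2.** *Let the $N_i$ have degree at most two and $L^2$ norm at most $1/c$. Suppose that some of them are affine, with gradients of Gram determinant at least $c$, and let $M_j$ be the Hessians of the others. For each $r$ there is $n=n(r,d)$ with the following property. If every $\sum v_jM_j$ with $|v|=1$ is at Hilbert–Schmidt distance at least $c$ from the operators of rank at most $n$, then*
$$E(\det\Gamma)^{-r}\le C(r,d,c).$$

*In particular, (2.6) holds if the affine components have linearly independent gradients and every nontrivial combination of the $M_j$ has infinite rank.*

*Proof.* Project the remaining gradients onto the orthogonal complement of the gradients of the affine components. Their Gram matrix $\Gamma'$ satisfies $\det\Gamma\ge c\det\Gamma'$. By Anderson's inequality, $v^\top\Gamma'v$ stochastically dominates $\sum\lambda_i\zeta_i^2$, where the $\zeta_i$ are independent standard normal, $\lambda_i$ decreases, and $\sum_{i>n-d}\lambda_i\ge c^2$.

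Each residue class of indices modulo $n-d$ carries mass at least $c^2/(n-d)$. Independence and (2.1) give
$$P(v^\top\Gamma'v\le\varepsilon)\le C\varepsilon^{(n-d)/2}.$$
The entries of $\Gamma'$ have bounded moments, so a net on the unit sphere transfers this estimate to its least eigenvalue, with an exponent that tends to infinity with $n$ (Nualart 2006, proof of Lemma 2.3.1). The last statement follows by compactness of the sphere. ∎

We also need a theorem of Sakhnovich, which is the case $p=2$ of Matsaev's theorem (Gohberg and Krein 1970, Chap. III).

**Theorem 2.3.** *If $M$ is compact with spectrum $\{0\}$ and $M+M^*$ is Hilbert–Schmidt, then $M$ is Hilbert–Schmidt.*

## 3 Exact unbiasedness

### 3.1 The regular case

For a regular noise define, $\bar P_0$-almost surely,
$$Z=\langle\iota,X\rangle,\quad J=\langle V^*\iota,X\rangle,\quad A=\delta(VX),\quad B=|VX|^2,$$
where $\langle h,X\rangle$ is the Wiener integral. The Skorohod integral is taken under the fixed measure $\bar P_0$, so these are statistics. The Hessians of $A$ and $B$ are $V+V^*$ and $2V^*V$. The latter has infinite rank, since $V$ is injective and $\mathfrak H$ contains all the $V^n\iota$.

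The Carleman determinant of $S_k$ equals $1$. The formula for affine transformations of Gaussian measures (Bogachev 1998, Sect. 6.4) therefore gives
$$L_\theta=\frac{d\bar P_\theta}{d\bar P_0}=\exp\Big(-kA-\frac{k^2}2B+\alpha Z+\alpha kJ-\frac{\alpha^2}2|\iota|^2\Big). \tag{3.1}$$
Since $V^*$ has no nonzero eigenvalue, either $V^*\iota=0$ or $Z$ and $J$ are linearly independent. In the first case $J$ is omitted below.

**Proposition 3.1.** *Let the noise be regular and not exceptional. There is a vector $\Xi$ of statistics, satisfying (2.6), of which $L_\theta$ is a function. There is also a differential operator $\mathcal D$ in $\Xi$, with polynomial coefficients independent of $\theta$, such that $\mathcal DL_\theta=kL_\theta$ for all $\theta$.*

*Proof.* Suppose first that $V+V^*+\gamma V^*V$ has infinite rank for every real $\gamma$. Then Lemma 2.2 applies to $\Xi=(Z,J,A,B)$, and we take $\mathcal D=-\partial_A$.

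Now suppose that the rank is finite for some $\gamma$. Then $A+\frac\gamma2B=q(\eta)+\text{const}$, where $q$ is a quadratic form in linearly independent Wiener integrals
$$\eta_0=Z+\tfrac\gamma2J,\qquad\eta_1=J,\qquad\eta_2,\dots,\eta_d.$$
Lemma 2.2 applies to $\Xi=(\eta,B)$. Put $\kappa=k-\gamma/2$. Up to a factor depending only on $\theta$,
$$L_\theta=e^{-\gamma q/2+\gamma^2B/8}\,e_\theta,\qquad e_\theta=\exp\Big(-\kappa q-\frac{\kappa^2}2B+\alpha\eta_0+\alpha\kappa\eta_1\Big).$$
Conjugation by the first factor preserves operators with polynomial coefficients. Let $\mathcal M$ be the space of polynomials $p(\kappa,\alpha,\eta)$ such that $pe_\theta=\mathcal De_\theta$ for one such operator, independent of $\theta$. It suffices to prove $\kappa\in\mathcal M$.

The space $\mathcal M$ contains $1$. It is stable under multiplication by polynomials in $\eta$, and by $\kappa^2$ (apply $-2\partial_B$). Denote derivatives of $q$ by subscripts. First derivatives of $e_\theta$ show that $\mathcal M$ contains
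$$g_0=\alpha-\kappa q_0,\qquad g_1=\kappa(\alpha-q_1),\qquad g_j=-\kappa q_j\quad(j\ge2).$$
Second derivatives show that it contains $g_ig_j-\kappa q_{ij}$.

For $i,j\ge2$ we have $g_ig_j=\kappa^2q_iq_j\in\mathcal M$, so $\kappa q_{ij}\in\mathcal M$. If $V^*\iota\ne0$ and $j\ge2$, then $\mathcal M$ also contains
$$q_jg_0-q_0g_j=\alpha q_j,\qquad q_jg_1-q_1g_j=\alpha\kappa q_j .$$
Hence it contains $g_ig_j$, and therefore $\kappa q_{ij}$, for every $i$. We are done unless one of the following occurs.

*(i) $V^*\iota=0$ and $q_{ij}=0$ for all $i,j\ge2$.* The nonzero space $\iota^\perp$ is invariant under $V$, $S$ and $S^{-1}$, and the form $V+V^*+\gamma V^*V$ vanishes on it. By (2.3), the restriction of $U$ to $\iota^\perp$ is skew-adjoint. Its spectrum is $\{0\}$, so it is zero. This contradicts injectivity.

*(ii) $V^*\iota\ne0$ and $q$ depends only on $\eta_0,\eta_1$.* By (2.3), the range of $U+U^*$ lies in $\mathcal N=\operatorname{span}(\iota,U^*\iota)$. Thus $U\iota=(U+U^*)\iota-U^*\iota\in\mathcal N$, and so
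$$\mathcal N=\operatorname{span}(\iota,U\iota)=S^{-1}\mathcal P.$$
By (2.3) again, the self-adjoint operator $V+V^*+\gamma VV^*$ has range in $\mathcal P$. Its kernel is the left side of (2.4). Lemma 2.1 then makes $R$ exceptional, a contradiction. ∎

**Proposition 3.2.** *A regular noise that is not exceptional admits an unbiased estimator with all moments.*

*Proof.* Iterating (2.6) gives a statistic $F$ with all moments such that $\bar E[F\Phi(\Xi)]=\bar E[\mathcal D\Phi(\Xi)]$. Since $L_\theta\in L^{1+\varepsilon}$, a cutoff extends this identity to $\Phi=L_\theta$. Hence $\bar E_\theta F=k$, which proves the claim when $\bar G=G$.

Let $G$ be degenerate. We have $F=p/\Delta^l$, where $p$ and $\Delta=\det\Gamma$ lie in a finite sum of Wiener chaoses. Choose their versions as pointwise limits of continuous polynomials of bounded degree, with $L^2(\bar P_0)$ errors at most $2^{-n}$.

Fix $k$. The errors are also $O(2^{-n})$ in $L^2(\bar P_{k,0})$. By (2.2), evaluation at $S_k^{-1}(G+\alpha\iota)$ gives polynomials $p(\alpha)$ and $\Delta(\alpha)$ whose coefficients have all moments. The variable $1/\Delta(\zeta)$ has all moments too. Therefore so does
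$$\sup_{|\alpha|\le n}\frac1{|\Delta(\alpha)|}\le\int_{-n}^n\Big(\frac1{|\Delta|}+\frac{|\Delta'|}{\Delta^2}\Big)d\alpha\qquad(n\ge1).$$
Thus $F$ has all moments under each $P_{k,\alpha}$, and $\alpha\mapsto E_{k,\alpha}F$ is continuous. Its convolution with the normal density converges absolutely and equals $\bar E_{k,\alpha}F=k$. Uniqueness of Laplace transforms gives $E_{k,\alpha}F=k$. The required integrability in $\alpha$ is the statement $\bar E_{k,0}|F|^r<\infty$. ∎

### 3.2 The singular case

Let $\rho$ be the set of real $k$ for which $V_k$ acts boundedly on $\mathfrak H$. Equivalently, $\|\xi V_k\|\le C\|\xi\|$ for all $\xi\in\mathcal W^*$. This set is open, because $V_{k+s}=V_k(I+sV_k)^{-1}$.

**Lemma 3.3.** *There is a Borel linear subspace $\mathcal L\subset\mathcal W$ such that, for every $\theta\in\Theta$, almost surely $G+\alpha\iota\in\mathcal L$, and $VX\in\mathcal L$ if and only if $k\in\rho$.*

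*Proof.* Let $K_n=[-n,n]\setminus\rho$. We claim that some finite sum of squares $Q_n=\sum\xi_i^2$ satisfies
$$EQ_n(\bar G)\le2^{-n},\qquad EQ_n(V_k\bar G)>n\quad(k\in K_n).$$
Otherwise, separation of convex sets in $C(K_n)$ gives a probability $\pi$ on $K_n$ with
$$\int\|\xi V_k\|^2\,\pi(dk)\le C^2\|\xi\|^2\qquad(\xi\in\mathcal W^*).$$
For small $\varepsilon$, some interval $I_\varepsilon$ of length $\varepsilon$ has $\pi(I_\varepsilon)\ge\varepsilon/(3n)$. Pick $k_0\in I_\varepsilon\cap K_n$. Taking $L^2(I_\varepsilon,\pi)$ norms in the resolvent identity
$$\xi V_{k_0}=\xi V_k+(k-k_0)(\xi V_{k_0})V_k$$
gives
$$\sqrt{\varepsilon/(3n)}\,\|\xi V_{k_0}\|\le C\|\xi\|+C\varepsilon\|\xi V_{k_0}\|.$$
For small $\varepsilon$ the last term can be absorbed. Then $k_0\in\rho$, a contradiction. This proves the claim.

Set $\mathcal L=\{x:Q_n(x)\to0\}$. By (2.2), it almost surely contains $G+\alpha\iota$, and also $VX=V_k(G+\alpha\iota)$ when $k\in\rho$. If $k\notin\rho$, then $EQ_n(VX)\to\infty$ by (2.2). Hence $Q_n(VX)\to\infty$ in probability by (2.1), and $VX\notin\mathcal L$ almost surely. ∎

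**Lemma 3.4.** *For a singular noise there is a set $\mathcal K(x)\subset\mathbb R$, with Borel graph, having the following property. Under each $P_\theta$, $\theta\in\Theta$, the set $\mathcal K(X)$ almost surely equals a deterministic set that depends only on $k$, contains $k$, and has at most two points.*

*Proof.* If $\rho=\emptyset$, take $\mathcal K(x)=\{k':S_{k'}x\in\mathcal L\}$. Otherwise fix $k_0\in\rho$. We first choose self-adjoint finite rank operators $M_n$, with $\|M_n\|_2\le2^{-n}$, such that for every $k\in\rho$ the pair
$$a_n(k)=\operatorname{tr}M_n(V_k+V_k^*),\qquad b_n(k)=\operatorname{tr}M_nV_kV_k^*$$
does not tend to zero.

Suppose that $V_{k_0}V_{k_0}^*$ is not Hilbert–Schmidt. Choose $M_n\ge0$ with $b_n(k_0)\ge1$. The identity $V_{k_0}=V_k(I+(k-k_0)V_{k_0})$ gives $V_{k_0}V_{k_0}^*\le C_kV_kV_k^*$, so $b_n(k)\ge1/C_k$.

Suppose instead that $V_{k_0}V_{k_0}^*$ is Hilbert–Schmidt. Then $V_{k_0}$ is compact without eigenvalues. Hence $\rho=\mathbb R$, and every $V_k$ lies in the Schatten class of order four. In particular $V_k-V=-kVV_k$ is Hilbert–Schmidt. By Theorem 2.3, $V+V^*$ is not. Choose $M_n$ with $a_n(0)\ge1$. Then $a_n(k)=a_n(0)+o(1)$.

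By approximation, we may assume that $\langle M_nx,x\rangle$ is a finite combination of squares of elements of $\mathcal W^*$. Put $p_n(x)=\langle M_nx,x\rangle-\operatorname{tr}M_n$ and
$$\mathcal K(x)=\{k':S_{k'}x\in\mathcal L,\ p_n(S_{k'}x)\to0\}.$$
By (2.2), $p_n(G+\alpha\iota)\to0$ almost surely. So $\mathcal K(X)=\{k\}$ when $k\notin\rho$.

Let $k\in\rho$. Then $S_{k+s}X=(I+sV_k)(G+\alpha\iota)$ lies in $\mathcal L$ for all $s$. The three coefficients of the polynomial
$$s\longmapsto p_n(S_{k+s}X)-sa_n(k)-s^2b_n(k)$$
have $L^2$ norm $O(2^{-n})$. For $\bar G$ in place of $G+\alpha\iota$ this is the variance formula for quadratic forms, and (2.2) transfers the bound. Thus, almost surely,
$$\mathcal K(X)=\{k+s:\ sa_n(k)+s^2b_n(k)\to0\}.$$
Three points in this set would force $a_n(k)\to0$ and $b_n(k)\to0$. ∎

**Proposition 3.5.** *A singular noise that is not exceptional admits an unbiased estimator with all moments.*

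*Proof.* The functions $\inf\mathcal K$ and $\sup\mathcal K$ are universally measurable. If $\mathcal K(X)$ is a single point, let $F$ be that point. Suppose it is a pair $k_1<k_2$. This requires $\rho\ne\emptyset$, hence $\mathfrak H\ne\mathbb R\iota$.

Let $\Sigma_i$ be the covariance function of $S_{k_i}^{-1}G$. We claim that $\Sigma_2-\Sigma_1$ is not a linear combination of $m_{k_1}^{\otimes2}$ and $m_{k_2}^{\otimes2}$. If it were, applying $S_{k_1}S_{k_2}$ in both variables would give (2.4) with $\gamma=k_1+k_2$. All three alternatives of Lemma 2.1 are excluded here.

Hence some functional $\ell(f)=\sum_{j=1}^3c_jf(t_j,s_j)$ equals $1$ on $\Sigma_2-\Sigma_1$ and annihilates both tensor squares. Taking the first suitable triple of rational points makes $\ell$ measurable in $(k_1,k_2)$. Define
$$F=k_1+(k_2-k_1)\,\ell(X\otimes X-\Sigma_1).$$
Since $E_{k_i,\alpha}[X\otimes X]=\Sigma_i+\alpha^2m_{k_i}^{\otimes2}$, this polynomial has mean $k_i$ under $P_{k_i,\alpha}$. Put $F=0$ in all remaining cases.

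By Lemma 3.4, under $P_\theta$ the statistic $F$ almost surely equals a polynomial of degree at most two that depends only on $k$ and has mean $k$. Its moments grow polynomially in $\alpha$. ∎

### 3.3 The exceptional noises

**Proposition 3.6.** *If $R$ is exceptional, no estimator with all moments is unbiased for all $\theta\in\Theta$ with $k$ in a given open interval.*

*Proof.* *Step 1: a covariance identity.* Rescale so that $a=1$, and let $b$ denote the coefficient in $\bar R$. Put $R_0(t,s)=\int_0^{t\wedge s}e^{-\gamma r}dr$ and $\chi(k)=k^2-\gamma k-c$. We have
$$\bar R=R_0+c(V\otimes V)R_0+b\,\iota\otimes\iota,\qquad (V\otimes I+I\otimes V+\gamma V\otimes V)R_0=\iota\otimes\iota .$$
Hence, for complex $k$,
$$\bar R+(k-b)\,\iota\otimes\iota=(S_k\otimes S_k)R_0-\chi(k)(V\otimes V)R_0. \tag{3.2}$$

On the Cameron–Martin space of $R_0$, the kernel $\bar R$ defines the identity plus a trace class operator. A null vector of this operator is orthogonal to $\iota$, because $\iota\in\mathfrak H$. By (3.2) at a root of $\chi$, such a vector is zero. So the Gaussian laws with covariances $\bar R$ and $R_0$ are equivalent, and the noise is regular.

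Let $\Sigma_0$ be the positive invertible operator on $\mathfrak H$ with kernel $R_0$. Write $\top$ for the complex-linear extension of the adjoint, and set
$$\Lambda(k,\tau)=S_k^\top(I+\tau\,\iota\otimes\iota)S_k .$$
By (3.2), near each root of $\chi$ there is a holomorphic function $\tau(k)$ with
$$\Lambda(k,\tau(k))=\big(\Sigma_0-\chi(k)V_k\Sigma_0V_k^\top\big)^{-1}. \tag{3.3}$$

*Step 2: analytic continuation.* Suppose that $F$ is an estimator as in the statement. It has all moments under $\bar P_0$. Consider complex symmetric operators $\Lambda$ with $\Lambda-I$ Hilbert–Schmidt and $\operatorname{Re}\Lambda$ positive definite. With $I_2$ the double Wiener integral, define
$$g(\Lambda)=\frac{\bar E[Fe^{-I_2(\Lambda-I)/2}]}{\bar E[e^{-I_2(\Lambda-I)/2}]}.$$
This function is holomorphic. Indeed, the exponential is locally bounded in some $L^{1+\varepsilon}$, and the denominator is $\det_2(\Lambda)^{-1/2}\ne0$.

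The set $\Omega=\{(k,\tau)\in\mathbb C^2:\operatorname{Re}\Lambda(k,\tau)>0\}$ is open and has convex fibres over $k$. Let $\Omega_0$ be its component containing $\mathbb R\times\{0\}$. For real $k$ and small $\tau<0$, $\Lambda(k,\tau)$ is the inverse covariance of a centered normal mixture of the $\bar P_{k,\alpha}$ over $\alpha$. Unbiasedness and the identity theorem give
$$g(\Lambda(k,\tau))=k\quad\text{on }\Omega_0.$$

Suppose that $(k_*,\tau(k_*))\in\Omega_0$ for each root $k_*$ of $\chi$. Then (3.3) gives $g(\Sigma_0^{-1})=k_*$, which is impossible if the roots are distinct. At a double root the right side of (3.3) has derivative zero, whereas $k$ has derivative one. Either way we have a contradiction.

It remains to verify the supposition. For real roots it follows from convexity of the fibres. For roots $\gamma/2\pm i\omega$ with $\omega>0$, it suffices by conjugation to show that the fibre over $\gamma/2+iy$ is nonempty for every $0\le y\le\omega$.

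*Step 3: complex roots.* Over this point, $\operatorname{Re}\Lambda$ is congruent to
$$M_y+\operatorname{Re}(\tau\,v_y\otimes v_y),\qquad M_y=I-y^2U^*U,\quad v_y=\iota+iyU^*\iota .$$
The fibre at $y=\omega$ is nonempty. Hence the Hermitian form $M_\omega$ is positive definite on the complex hyperplane $v_\omega^\perp$. In particular, $M_\omega$ has at most one nonpositive eigenvalue.

For $y<y_0:=1/\|U\|$, take $\tau=0$. If $y=y_0\le\omega$, the null space of $M_y$ is spanned by a real vector $e$. This vector is not orthogonal to $v_\omega$, hence not to $v_y$. A small $\tau$ with $\tau(v_y^\top e)^2>0$ then works.

For $y_0<y\le\omega$, the operator $M_y$ is invertible with exactly one negative eigenvalue. By the spectral theorem,
$$\phi(y)=\langle M_y^{-1}\iota,\iota\rangle+y^2\langle M_y^{-1}U^*\iota,U^*\iota\rangle$$
is nondecreasing on this interval. The vector $M_\omega^{-1}v_\omega$ is $M_\omega$-orthogonal to the positive hyperplane $v_\omega^\perp$, so $M_\omega$ is negative on it. That is, $\phi(\omega)<0$. Thus $\phi(y)<0$.

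Choose a phase $\psi$ such that $e^{i\psi}v_y=u_1+iu_2$, with real $u_j$ satisfying
$$\langle M_y^{-1}u_1,u_2\rangle=0,\qquad c_1\le c_2,\qquad\text{where }c_j=\langle M_y^{-1}u_j,u_j\rangle .$$
Since $c_1+c_2=\phi(y)<0$, there is $r>0$ with $rc_1<-1$ and $rc_2<1$. The first inequality makes $M'=M_y+r\,u_1\otimes u_1$ positive definite. Since $\langle M'^{-1}u_2,u_2\rangle=c_2$, the second makes $M'-r\,u_2\otimes u_2$ positive definite. So $\tau=re^{2i\psi}$ lies in the fibre. ∎

Propositions 3.2, 3.5 and 3.6 prove Theorem 1.2.

*Proof of Corollary 1.3.* An exceptional covariance satisfies $R(\varepsilon t,\varepsilon s)/\varepsilon\to a(t\wedge s)$ as $\varepsilon\to0$. This settles the self-similar case, and is incompatible with the bound $R(t,t)=O(t^{2\beta})$ implied by Assumption 1.1. For stationary increments, $\partial_t\partial_s(\partial_t+\partial_s)R=0$. For an exceptional $R$, (2.5) then gives $\gamma\,\partial_t\partial_sR=c+b\gamma$. The measure $\partial_t\partial_sR$ charges the diagonal, so $\gamma=c=0$. ∎

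## 4 Asymptotic behavior for $k>0$

### 4.1 The unbiased estimator

For fractional noise, Kleptsyna and Le Breton (2002) computed the statistics in (3.1); see also Lohvinenko and Ralchenko (2019). The noise is nondegenerate and regular, and
$$Z=c\int_0^T\big(t(T-t)\big)^{1/2-\beta}dX_t,\qquad A=ZY-\frac T2,\qquad Y=c'\int_0^Tt^{2\beta-1}dZ_t . \tag{4.1}$$
Here $Z_t$ is the statistic $Z$ computed on $[0,t]$, and $c,c'$ do not depend on $T$.

Let Assumption 1.4 hold. By (a), $\mathfrak H$ is the Cameron–Martin space of fractional Brownian motion, and the two norms are equivalent uniformly in $T$. So $G$ is nondegenerate and regular, and
$$w:=|\iota|^2\asymp T^{2-2\beta}=o(T).$$
Define $Y$ by (4.1) if $\Psi=0$, and put $Y=A+T/2$ otherwise. Let $\Xi=(Z,J,Y,B)$.

Lemma 2.2 applies to $\Xi$ when $T\ge T_0$. Indeed, if $\Psi=0$, the form $ZY$ has rank two, because the kernel of $V+V^*$ is a nonzero multiple of $t^{2\beta}s+ts^{2\beta}$. A linear dependence among $Z,J,Y$ would put $V^*\iota$, and hence $V\iota=t^2/2$, in the range $\operatorname{span}(t,t^{2\beta})$ of $V+V^*$. This is impossible.

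If $\Psi\ne0$, then (2.3) shows that the rank of $V+V^*+\gamma V^*V$ is at least that of
$$(\partial_t+\partial_s+\gamma)\Psi+\gamma C_\beta|t-s|^{2\beta-2}.$$
This is infinite for $\gamma=0$ by (c). It is infinite for $\gamma\ne0$ because different sections blow up at different points.

Let $h$ be the smooth density of $\Xi$ under $P_0$. It does not involve $\theta$. With $\mathcal E=J\partial_J+Y\partial_Y+2B\partial_B$, define
$$\widehat k_T=\frac2T\Big(4+\frac{\mathcal Eh}{h}(\Xi)\Big). \tag{4.2}$$

**Proposition 4.1.** *For $T\ge T_0$ and all $\theta\in\mathbb R^2$, the statistic $\widehat k_T$ has all moments and $E_\theta\widehat k_T=k$.*

*Proof.* The bracket in (4.2) is $\operatorname{div}(h\mathcal E)/h$. By (2.6) it is a conditional expectation of a Skorohod integral with all moments. Let
$$\dot\ell=\partial_k\log L_\theta=-A-kB+\alpha J.$$
Since $\mathcal EA=A+T/2$, we have
$$\mathcal E\log L_\theta=k\dot\ell-kT/2. \tag{4.3}$$
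Integrating by parts and using $E_\theta\dot\ell=0$ gives $E_\theta\widehat k_T=-\frac2TE_0[\mathcal EL_\theta]=k$. ∎

### 4.2 Asymptotic efficiency

Fix $k>0$ and $\alpha=k\mu$, and let $T\to\infty$. Put $m=m_k$ and
$$\mathsf C=I-2kV_k=2S_k^{-1}-I,$$
$$\mathsf A=(S_k^{-1})^*(V+V^*)S_k^{-1},\qquad\mathsf K=S_k^{-1}(V+V^*)(S_k^{-1})^* .$$
Then
$$I-\mathsf C^*\mathsf C=2k\mathsf A,\qquad I-\mathsf C\mathsf C^*=2k\mathsf K. \tag{4.4}$$
Since $\mathsf C$ is invertible, $\mathsf A$ and $\mathsf K$ are unitarily equivalent.

**Lemma 4.2.**

*(i) $\|\mathsf A\|_1+\|V_k\|+|m|=O(1)$.*

*(ii) If $\Psi\ne0$, then for each $n$ the $n$-th singular value of $\mathsf A$ stays away from zero. If $\Psi=0$, then $\mathsf A$ has exactly one positive and one negative eigenvalue, and both stay away from zero.*

*(iii) $\operatorname{tr}(V+V^*)=T+O(1)$.*

*Proof.* (i) Let $\iota_r(t)=t\wedge r$. By (a) and the spectral representation of fractional noise,
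$$|\iota_r|^2\le C\int_{\mathbb R}|1-e^{i\lambda r}|^2|\lambda|^{2\beta-3}d\lambda=Cr^{2-2\beta}.$$
Let $\varpi$ be the measure $dt/t$ on $(0,T]$ plus a unit mass at $T$. When $f(0)=0$ we can write
$$f=f'(T)\iota_T-\int_0^Tf''(r)\,\iota_r\,dr .$$
Thus a pointwise bound $|f'(t)|+t|f''(t)|\le t^{\beta-1}\phi(t)$ gives $|f|\le C\int\phi\,d\varpi$. Apply the same representation in both variables. A kernel $K$ that vanishes on the axes has trace norm at most $C\iint\phi\,d\varpi\,d\varpi$, provided
$$t^is^j|\partial_t^{i+1}\partial_s^{j+1}K|\le(ts)^{\beta-1}\phi(t,s)\qquad(0\le i,j\le1).$$

The kernel of $\mathsf K$ is $(V_k\otimes V_k)(\partial_t+\partial_s)R$. With $f_0=V_k(t^{2\beta-1})$, it equals
$$c(m\otimes f_0+f_0\otimes m)+(V_k\otimes VV_k+VV_k\otimes V_k)\Psi. \tag{4.5}$$
We have $m'(t)=e^{-kt}$ and $|f_0'(t)|+t|f_0''(t)|\le C(t\wedge1)t^{2\beta-2}$. So $|m|$ and $|f_0|$ are bounded.

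We may assume $\nu<\beta$. Applying $V_k$ in the variable $t$ then multiplies the bounds in (b) by at most $C(t\wedge1)$. For $t\le1$ this follows from $(V_k\psi)'=\psi-kV_k\psi$. For $t>1$, split the convolution at $t/2$. The first part is exponentially small, and in the second the derivatives pass to $\psi$ up to exponentially small boundary terms.

Hence $(V_k\otimes VV_k)\Psi$ satisfies the criterion above with
$$\phi(t,s)=C(1\wedge t^{-1})(1\wedge s)\Big(\frac{t\wedge s}{t\vee s}\Big)^\nu .$$
Its integral against $\varpi\otimes\varpi$ is bounded in $T$. The other term is its transpose. So $\|\mathsf K\|_1=O(1)$, and (4.4) bounds $\|\mathsf C\|$ and $\|V_k\|$.

(ii) The kernel (4.5) does not depend on $T$, and restriction to $[0,T_0]$ is a contraction between Cameron–Martin spaces. So the singular values of $\mathsf K$ are at least their values at $T_0$. Now use (c), or the explicit form (4.5) when $\Psi=0$.

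(iii) Put $\tau_T=\frac12\operatorname{tr}(V+V^*)$. Under $P_{k,0}$ we have $A+\tau_T=\frac12\langle\mathsf AG,G\rangle$. Also $E_{k,0}e^{2kA}=E_0L_{-k,0}=1$. By (4.4),
$$\det(\mathsf C^*\mathsf C)=e^{-4k\tau_T}.$$
In the fractional norm, (ii) gives $|\mathsf Cx|\ge|x|$ on a hyperplane. By (a), all eigenvalues of $\mathsf C^*\mathsf C$ except the least therefore stay away from zero. Together with (i), this gives
$$2k\tau_T=\log\|\mathsf C^{-1}\|+O(1).$$
Passing to the fractional norm changes the right side by $O(1)$. In that norm $\tau_T=T/2$, by (4.1). ∎

From now on we work under $P_\theta$, with Malliavin calculus relative to $G$. For random variables, $O$ and $o$ refer to every $L^r$ norm. Put $z=\nabla Z=(S_k^{-1})^*\iota$. When $\Psi=0$, put $y=\nabla Y$. Define
$$N_1=\frac{\langle z,G\rangle}{|z|},\qquad N_2=\frac{\langle\iota,G\rangle}{\sqrt w}=\frac{Z+kJ-\alpha w}{\sqrt w},\qquad N_4=\frac{B-E_\theta B}{\sqrt T},$$
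$$N_3=\begin{cases}A+T/2-\mu Z,&\Psi\ne0,\\ \langle y,G\rangle/|y|,&\Psi=0.\end{cases}$$
The vector $N=(N_1,\dots,N_4)$ is an invertible affine image of $\Xi$.

**Lemma 4.3.** *We have*
$$Z=O(\sqrt w),\qquad J=\mu w+O(\sqrt w),\qquad A+T/2-\mu Z=O(1).$$
*The Gram determinant of the gradients of the affine components of $N$ stays away from zero.*

*Proof.* The first two bounds follow from $Z=\langle z,G\rangle+\alpha\langle\iota,m\rangle$, Lemma 4.2(i) and the formula for $N_2$. Since $\mathsf C\iota=2m-\iota$ and $\mathsf C^*\iota=2z-\iota$, (4.4) gives
$$k\mathsf A\iota=z-\mathsf C^*m,\qquad|z|^2=\langle\iota,m\rangle-\tfrac k2\langle\mathsf K\iota,\iota\rangle. \tag{4.6}$$
Insert the first identity in $A+\tau_T=\frac12\langle\mathsf A(G+\alpha\iota),G+\alpha\iota\rangle$. This yields
$$A+\tau_T-\mu Z=\tfrac12\langle\mathsf AG,G\rangle-\mu\langle\mathsf C^*m,G\rangle-\alpha\mu|m|^2=O(1).$$
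The third bound follows from Lemma 4.2(iii).

Let $\Psi=0$, so that $\mathsf A=y\otimes z+z\otimes y$. By Lemma 4.2, the angle between $y$ and $z$ stays away from $0$ and $\pi$. By (4.1), $\langle\iota,m\rangle=O(1)$. Then (4.5) and (4.6) give $|z|^2=O(\sqrt w)$. The projection of $\iota$ on $\operatorname{span}(y,z)$ has norm at most $C|\mathsf A\iota|=O(w^{1/4})=o(|\iota|)$. This bounds the Gram determinant from below.

Let $\Psi\ne0$. We must prove $\operatorname{dist}(\iota,\mathbb Rz)\ge c\sqrt w$. By (a) and scaling, $V/T$ is uniformly similar to $V$ on the fractional space over $[0,1]$. In particular $\|V\|\le CT$. If $x\perp\iota$, then $S_kx\perp z$ and $\langle\iota,S_kx\rangle=k\langle V^*\iota,x\rangle$. Therefore
$$\operatorname{dist}(\iota,\mathbb Rz)\ge c\inf_{|\lambda|\le C}|(V^*/T-\lambda)\iota|.$$

On $[0,1]$, the vector $\iota$ lies in the closure of the range of $V-\lambda$ for every $\lambda$. For $\lambda\ne0$ the operator is invertible. For $\lambda=0$ we use
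$$\iota-V(\iota_r/r)=\frac1r\int_0^r\iota_u\,du\to0\qquad(r\to0).$$
By compactness in $\lambda$ and scaling, for each $|\lambda|\le C$ there is $x\in\mathfrak H$ with
$$|x|\le C'\sqrt w,\qquad|(V/T-\lambda)x-\iota|\le\sqrt w/2.$$
Pairing with $\iota$ gives $|(V^*/T-\lambda)\iota|\ge\sqrt w/(2C')$. ∎

*Proof of Theorem 1.5.* Unbiasedness is Proposition 4.1. We have $E_\theta\dot\ell=0$ and $E_\theta\dot\ell^2=E_\theta B$. Lemma 4.3 therefore gives
$$E_\theta B=\frac T{2k}+O(w),\qquad\frac{\dot\ell}{\sqrt T}=-kN_4+o(1),\qquad\operatorname{Var}N_4\to\frac1{2k^3}. \tag{4.7}$$
The Cramér–Rao inequality $\operatorname{Var}_\theta F_T\ge1/E_\theta B$ proves the lower bound.

The Hessian $M=2T^{-1/2}V_k^*V_k$ of $N_4$ satisfies $\|M\|\to0$. The first chaos part of $N_4$ is $O(\sqrt{w/T})$. Hence $\|M\|_2^2\to k^{-3}$, and the fourth moment theorem (Nualart and Peccati 2005) gives
$$N_4\xrightarrow{law}N\big(0,1/(2k^3)\big).$$
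Let $\Gamma$ be the Malliavin matrix of $N$. The same estimates, with $|\operatorname{tr}M\mathsf A|\le\|M\|\,\|\mathsf A\|_1$, give
$$\Gamma_{44}=k^{-3}+o(1),\qquad\Gamma_{i4}=o(1)\ \ (i\le3),\qquad\delta\nabla N_4=2N_4+o(1). \tag{4.8}$$

Next we apply Lemma 2.2 uniformly in $T$. Let $d_n$ denote the Hilbert–Schmidt distance to the operators of rank at most $n$. For each $n$, $d_n(M)\to k^{-3/2}$. This suffices when $\Psi=0$.

When $\Psi\ne0$, let $v_3^2+v_4^2=1$. If $|v_4|$ is small enough, depending on $n$, then $d_n(v_3\mathsf A+v_4M)$ is bounded below by Lemma 4.2(ii). Otherwise use
$$d_n(v_3\mathsf A+v_4M)\ge|v_4|\,d_{n+l}(M)-l^{-1/2}\|\mathsf A\|_1$$
with $l$ large. In both cases Lemmas 2.2 and 4.3 give $1/\det\Gamma=O(1)$.

Let $\varrho_i$ be the $i$-th logarithmic derivative of the density of $N$, evaluated at $N$. By (2.6),
$$\varrho_i=-E_\theta\Big[\delta\Big(\sum_j(\Gamma^{-1})_{ij}\nabla N_j\Big)\,\Big|\,N\Big].$$
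The operator $\delta$ is bounded from $\mathbb D^{1,r}(\mathfrak H)$ to $L^r$, with a constant depending only on $r$. Hence $\varrho_i=O(1)$. By (4.8), with $e_4$ the fourth basis vector,
$$\Gamma^{-1}e_4-k^3e_4=\Gamma^{-1}(e_4-k^3\Gamma e_4)\to0\quad\text{in every }\mathbb D^{1,r}.$$
Therefore $\varrho_4=-2k^3N_4+o(1)$.

The density of $\Xi$ under $P_\theta$ is $hL_\theta$. So (4.2) and (4.3) give the exact identity
$$\widehat k_T-k=\frac2T\Big(4+\sum_{i=1}^4(\mathcal EN_i)\varrho_i-k\dot\ell\Big).$$
Here $\mathcal EN_1=0$ and $\mathcal EN_2=kJ/\sqrt w=O(\sqrt w)$. The coefficient $\mathcal EN_3$ equals $A+T/2$ or $Y/|y|$, and is $O(\sqrt w)$ in both cases. Finally $\mathcal EN_4=2B/\sqrt T$. Since $w=o(T)$, (4.7) yields
$$\sqrt T(\widehat k_T-k)=\frac{4B}T\varrho_4+2k^2N_4+o(1)=-2k^2N_4+o(1).$$
The remainder tends to zero in $L^2$, so both stated limits follow. ∎

### 4.3 Examples

Fractional Brownian motion has $\Psi=0$. Put $u=\log(t/s)$. Sub-fractional Brownian motion, and bifractional Brownian motion with $H,K\in(0,1)$ and $\beta=HK>1/2$, have respectively
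$$\Psi=-c(ts)^{\beta-1}\big(2\cosh\tfrac u2\big)^{2\beta-2},\qquad\Psi=-c(ts)^{\beta-1}(2\cosh Hu)^{K-2}.$$
These formulas give (b). For distinct $s$, the analytic continuations of $t\mapsto(\partial_t+\partial_s)\Psi(t,s)$ have distinct singularities. So (c) holds for every $T_0$.

In logarithmic time, $(ts)^{-\beta}R$ is stationary. The ratio of its spectral density to the fractional one is continuous. It has a positive limit at infinity, because the functions of $u$ above have rapidly decreasing Fourier transforms. So (a) holds as soon as this ratio never vanishes.

In the sub-fractional case, beta integrals give the ratio $1+\cos(\pi\beta)/\cosh(\pi\lambda)>0$. In the bifractional case we argue as Houdré and Villa (2003) do for positive definiteness. The binomial series gives
$$R=\sum_{n\ge1}c_nR_H(t,s)^n(t^{2H}+s^{2H})^{K-n},\qquad c_n>0.$$
Each term is positive semidefinite. The spectral density of the first is the convolution of a strictly positive function with a nonzero nonnegative one, so it is strictly positive. Thus Assumption 1.4 holds for all three noises.
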